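# A SHORT PROOF OF STRONG CONVERGENCE FOR A SPLIT COMMON FIXED POINT AND VARIATIONAL INEQUALITY ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Eslamian, Shehu and Iyiola for their viscosity subgradient extragradient algorithm. The proof rests on one inequality and one weak limit argument. It needs no preliminary bound on the iterates and no lemma on real sequences. The published statement needs two qualifications. At least one step size of the split step must lie strictly below its upper bound, and the Lipschitz inequalities must hold when one of the two points lies outside the constraint set. With these qualifications we prove the theorem in full, and we show by examples that it is false without either of them.

**Key Words and Phrases:** Variational inequality, split common fixed point problem, demimetric mapping, viscosity approximation, subgradient extragradient method.

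**2020 Mathematics Subject Classification:** 47H09, 47H10, 47J20, 47J25.

## 1. Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and an operator $F:H\to H$. The variational inequality problem asks for a point of
$$VI(C,F)=\{q\in C:\ \langle Fq,y-q\rangle\ge0\ \text{ for all } y\in C\}.$$
Korpelevich's extragradient method [12] approaches it by projecting twice onto $C$ in each iteration. Censor, Gibali and Reich [8] showed that a half-space can serve for the second projection, and Kraikaew and Saejung [13] obtained strong convergence by adding a Halpern step.

We call $F$:

- *monotone on $C$* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$;
- *$L$-Lipschitz relative to $C$*, where $L>0$, if $\|Fx-Fy\|\le L\|x-y\|$ for all $x\in H$ and $y\in C$.

An operator that is monotone and $L$-Lipschitz on $H$ has both properties.

Split problems, which go back to Censor and Elfving [7] and, for fixed points, to Censor and Segal [9], also constrain the image of the unknown under a linear operator. Takahashi [19] studied them for the following class. Let $E$ be a smooth Banach space with duality mapping $J$, and let $\eta<1$. A mapping $S:E\to E$ with $Fix(S)\ne\emptyset$ is *$\eta$-demimetric* if
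$$2\langle x-p,J(x-Sx)\rangle\ge(1-\eta)\|x-Sx\|^2\qquad\forall x\in E,\ p\in Fix(S).\tag{1.1}$$

Eslamian, Shehu and Iyiola [10, Theorem 3.1] combined these methods with Moudafi's viscosity approximation [17] in algorithm (3.1) below. Their convergence proof first bounds the iterates, then derives two separate recursive inequalities, and finally applies a lemma of He and Yang [11]. It also imports lemmas from [13] and [19].

The shortest alternative we know goes through general results such as the following one of Aoyama, Kimura and Kohsaka, which we quote only for comparison.

**Theorem 1.1** ([2]; see [1, Theorem 5.3]). *Let $W_n:H\to H$ be quasi-nonexpansive mappings with $K=\bigcap_nFix(W_n)\ne\emptyset$. Suppose that $W_ny_n-y_n\to0$ whenever $\{y_n\}$ is bounded and $\|y_n-p\|-\|W_ny_n-p\|\to0$ for some $p\in K$. Suppose also that all weak cluster points of $\{y_n\}$ lie in $K$ whenever $W_ny_n-y_n\to0$. If $b_n\in(0,1]$, $b_n\to0$ and $\sum_n b_n=\infty$, then for any $u,x_1\in H$ the sequence $x_{n+1}=b_nu+(1-b_n)W_nx_n$ converges strongly to $P_Ku$.*

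A viscosity version is given in [3], and the hypotheses can be checked with the rules for products and convex combinations in [6]. This route moves part of the work into the cited theorems. The proofs of such theorems known to us again begin by bounding the whole sequence and end with a lemma on real sequences, such as those of Xu [20], Maingé [14] or Saejung and Yotkaew [18].

In this paper we remove both of these stages. We write a single inequality, (3.3), whose right-hand side is a concave quadratic in the *new* iterate. At any index where the distance to the solution is neither small nor decreasing fast enough, this inequality by itself bounds the iterate and makes all residuals small. One weak limit shows that there are only finitely many such indices, and convergence follows. Only textbook facts are used without proof.

The statement in [10] cannot be proved exactly as printed, for two reasons.

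1. It allows $0<\theta^{(i)}\le(1-\kappa^{(i)})/\|A\|^2$, whereas the deduction of [10, (3.12)] needs strict inequality for every $i$. We prove the theorem whenever *at least one* of these inequalities is strict. In the one remaining case it is false (Example 4.1).
2. It calls $F^{(i)}$ Lipschitz "on $C^{(i)}$", although [10] defines the term on the whole space. We assume the Lipschitz property relative to $C^{(i)}$, which is weaker than that definition. If it is required only between two points of $C^{(i)}$, the theorem is false (Example 4.2).

Several ingredients are borrowed. Estimate (3.6) comes from [8, 13], estimate (3.7) is in [10], and (3.4) refines an estimate of [10]. Pairing the recursion with the new error is familiar from viscosity analyses such as [21]. Examining the indices at which descent fails is Maingé's idea [14], and a related level-crossing argument appears in [4, Lemma 3.1]. We also recall the division of a residual by the anchor weight from the literature on Halpern-type methods. Our contribution is the arrangement of these ideas around (3.3), together with the treatment of the boundary step sizes.

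## 2. Preliminaries

All spaces are real, and $\to$ and $\rightharpoonup$ denote strong and weak convergence. The duality mapping of a smooth Banach space satisfies $\|Jx\|=\|x\|$, and it is the identity in a Hilbert space. We say that $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$.

In $H$ we have
$$2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2.\tag{2.1}$$
The metric projection onto a nonempty closed convex set $C$ is nonexpansive, and
$$u=P_Cz\iff u\in C\ \text{ and }\ \langle z-u,y-u\rangle\le0\quad\forall y\in C.\tag{2.2}$$
Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed; see [5]. We include the proofs of two known facts.

**Lemma 2.1** (Minty [16]). *If $F$ is monotone and continuous on $C$, then*
$$VI(C,F)=\{q\in C:\ \langle Fy,y-q\rangle\ge0\ \ \forall y\in C\}.$$
*In particular, this set is closed and convex.*

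*Proof.* Monotonicity gives the inclusion $\subset$. For the converse, test the inequality at $q+t(y-q)$ with $0<t\le1$, divide by $t$, and let $t\to0$. $\square$

**Lemma 2.2** ([19]). *The fixed point set of a demimetric mapping $S$ is closed and convex.*

*Proof.* A point $p$ is fixed if and only if it satisfies the inequality in (1.1) for every $x$; for the "if" part, take $x=p$. Each of these inequalities is continuous and affine in $p$. $\square$

## 3. Algorithm and convergence analysis

**Theorem 3.1.** *Let $H$ be a Hilbert space, $E$ a smooth Banach space, $A:H\to E$ a nonzero bounded linear operator, and $f:H\to H$ a contraction with constant $k\in(0,1)$. For $i=1,\dots,m$, suppose that:*

- *$T^{(i)}:H\to H$ is $\mu^{(i)}$-demimetric and $S^{(i)}:E\to E$ is $\kappa^{(i)}$-demimetric, where $\mu^{(i)},\kappa^{(i)}<1$;*
- *$I-T^{(i)}$ and $I-S^{(i)}$ are demiclosed at zero;*
- *$C^{(i)}\subset H$ is nonempty, closed and convex, and $F^{(i)}:H\to H$ is monotone on $C^{(i)}$ and $L^{(i)}$-Lipschitz relative to $C^{(i)}$.*

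*Assume that*
$$\Omega=\Big\{q\in\bigcap_{i=1}^m\big(VI(C^{(i)},F^{(i)})\cap Fix(T^{(i)})\big):\ Aq\in\bigcap_{i=1}^mFix(S^{(i)})\Big\}\ne\emptyset.$$
*Starting from any $x_1\in H$, define for $n\ge1$*
$$\begin{cases}
z_n=x_n-\sum_{i=1}^m\alpha_n^{(i)}\theta^{(i)}A^*J(Ax_n-S^{(i)}Ax_n),\\[2pt]
u_n^{(i)}=P_{C^{(i)}}(z_n-\lambda^{(i)}F^{(i)}z_n),\\[2pt]
U_n^{(i)}=\{y\in H:\langle z_n-\lambda^{(i)}F^{(i)}z_n-u_n^{(i)},y-u_n^{(i)}\rangle\le0\},\\[2pt]
v_n^{(i)}=P_{U_n^{(i)}}(z_n-\lambda^{(i)}F^{(i)}u_n^{(i)}),\\[2pt]
w_n^{(i)}=v_n^{(i)}+\frac{1-\mu^{(i)}}3\,(T^{(i)}v_n^{(i)}-v_n^{(i)}),\\[2pt]
x_{n+1}=\beta_n^{(0)}f(x_n)+\sum_{i=1}^m\beta_n^{(i)}w_n^{(i)},
\end{cases}\tag{3.1}$$
*where all the parameters $\alpha_n^{(i)},\beta_n^{(i)},\lambda^{(i)},\theta^{(i)}$ are positive and:*

(i) $\sum_{i=1}^m\alpha_n^{(i)}=\sum_{i=0}^m\beta_n^{(i)}=1$;

(ii) $\liminf_n\alpha_n^{(i)}>0$ *and* $\liminf_n\beta_n^{(i)}>0$ *for* $1\le i\le m$;

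(iii) $\beta_n^{(0)}\to0$ *and* $\sum_n\beta_n^{(0)}=\infty$;

(iv) $\lambda^{(i)}L^{(i)}<1$ *and* $\theta^{(i)}\le(1-\kappa^{(i)})/\|A\|^2$ *for* $1\le i\le m$;

(v) $\theta^{(i)}<(1-\kappa^{(i)})/\|A\|^2$ *for at least one* $i$.

*Then $\{x_n\}$ converges strongly to the unique $p\in\Omega$ satisfying*
$$\langle p-f(p),q-p\rangle\ge0\qquad\forall q\in\Omega.\tag{3.2}$$

*Proof.* By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. By (2.2), the solutions of (3.2) in $\Omega$ are the fixed points of the contraction $P_\Omega f$, so there is exactly one, $p$. Put
$$g=f(p)-p,\quad s_n=\|x_n-p\|^2,\quad b_n=\beta_n^{(0)},\quad\gamma=\tfrac12(1-k^2),\quad e_n^{(i)}=Ax_n-S^{(i)}Ax_n,$$
and collect the residuals of one iteration in
$$r_n=\sum_{i=1}^m\Big(\|e_n^{(i)}\|^2+\|z_n-u_n^{(i)}\|^2+\|u_n^{(i)}-v_n^{(i)}\|^2+\|v_n^{(i)}-w_n^{(i)}\|^2+\|w_n^{(i)}-x_{n+1}\|^2\Big).$$
By positivity and (ii), the weights $\alpha_n^{(i)},\beta_n^{(i)}$ with $i\ge1$ have a common lower bound $a>0$. We omit the indices $n$ and $i$ when they are fixed.

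**Step 1.** *There is $c>0$ such that, for all $n$,*
$$s_{n+1}-s_n+c\,r_n\le2b_n\big(\langle g,x_{n+1}-p\rangle-\gamma s_{n+1}\big).\tag{3.3}$$

We follow one iteration from $x=x_n$ to $x_{n+1}$. Let
$$t^{(i)}=\frac{\theta^{(i)}\|A\|^2}{1-\kappa^{(i)}},\qquad\rho=\sum_i\alpha^{(i)}t^{(i)},\qquad\sigma=\sum_i\alpha^{(i)}\theta^{(i)}(1-\kappa^{(i)})\|e^{(i)}\|^2.$$
Inequality (1.1) for $S^{(i)}$ and the Cauchy–Schwarz inequality give, respectively,
$$2\langle x-p,x-z\rangle\ge\sigma,\qquad\|x-z\|^2\le\|A\|^2\Big(\sum_i\alpha^{(i)}\theta^{(i)}\|e^{(i)}\|\Big)^2\le\rho\sigma.$$
Hence, by (2.1),
$$\|z-p\|^2\le s_n-(1-\rho)\sigma.\tag{3.4}$$
Here $1-\rho\ge a\sum_i(1-t^{(i)})>0$ by (i), (iv) and (v).

Now fix $i$. By (2.2), $C\subset U$. The definition of $U$ and the Lipschitz property give
$$\lambda\langle Fu,y-u\rangle\ge\langle z-u,y-u\rangle-\lambda L\|z-u\|\|y-u\|\qquad\forall y\in U.\tag{3.5}$$
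Using in turn (2.2) for $v$, Lemma 2.1 for $p$, and (3.5) with $y=v$, we obtain
$$\langle z-v,v-p\rangle\ge\lambda\langle Fu,v-p\rangle\ge\lambda\langle Fu,v-u\rangle\ge\langle z-u,v-u\rangle-\tfrac{\lambda L}2\big(\|z-u\|^2+\|u-v\|^2\big).$$
Expand the first and last inner products by (2.1). The terms $\|z-v\|^2$ cancel, leaving
$$\|v-p\|^2\le\|z-p\|^2-(1-\lambda L)\big(\|z-u\|^2+\|u-v\|^2\big).\tag{3.6}$$
Inequality (1.1) for $T$ gives $2\langle v-p,v-w\rangle\ge3\|v-w\|^2$, that is,
$$\|w-p\|^2\le\|v-p\|^2-2\|v-w\|^2.\tag{3.7}$$
Adding (3.4), (3.6) and (3.7), we find $c_0\in(0,1]$, independent of $n$ and $i$, such that
$$\|w-p\|^2\le s_n-c_0\big(\|e\|^2+\|z-u\|^2+\|u-v\|^2+\|v-w\|^2\big).\tag{3.8}$$

Finally, take the inner product of
$$x_{n+1}-p=b_n\big(f(x_n)-f(p)\big)+b_ng+\sum_{i=1}^m\beta_n^{(i)}(w_n^{(i)}-p)$$
with $2(x_{n+1}-p)$. For the first term use $2k\sqrt{s_ns_{n+1}}\le s_n+k^2s_{n+1}$, and for the sum use (2.1). This gives
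$$2s_{n+1}\le b_n(s_n+k^2s_{n+1})+2b_n\langle g,x_{n+1}-p\rangle+\sum_{i=1}^m\beta_n^{(i)}\big(\|w_n^{(i)}-p\|^2+s_{n+1}-\|w_n^{(i)}-x_{n+1}\|^2\big).$$
Inserting (3.8) and $\sum_{i=1}^m\beta_n^{(i)}=1-b_n$ yields (3.3) with $c=ac_0$.

**Step 2.** *If $r_n\to0$ and $x_{n+1}\rightharpoonup q$ along a subsequence, then $q\in\Omega$.*

Work along that subsequence and fix $i$. Since every $e_n^{(j)}$ tends to zero, so does $x_n-z_n$. Thus neighbouring members of the list $x_n,z_n,u_n,v_n,w_n,x_{n+1}$ have differences tending to zero in norm, and all six converge weakly to $q$.

We have $Ax_n\rightharpoonup Aq$, $e_n\to0$ and $v_n-Tv_n=\frac3{1-\mu}(v_n-w_n)\to0$. Demiclosedness therefore gives $SAq=Aq$ and $Tq=q$. Also $q\in C$, because $u_n\in C$. For $y\in C$, monotonicity and (3.5) give
$$\lambda\langle Fy,y-u_n\rangle\ge\lambda\langle Fu_n,y-u_n\rangle\ge-2\|z_n-u_n\|\|y-u_n\|\to0.$$
So $\langle Fy,y-q\rangle\ge0$, and $q\in VI(C,F)$ by Lemma 2.1.

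**Step 3.** *For each $\varepsilon>0$ there is $N$ such that*
$$s_{n+1}\le\max\{\varepsilon,\ s_n-\gamma\varepsilon b_n\}\qquad\forall n\ge N.\tag{3.9}$$

At an index where this inequality fails, $s_{n+1}>\varepsilon$ and $s_{n+1}-s_n>-\gamma b_ns_{n+1}$. Then (3.3) gives
$$\gamma\|x_{n+1}-p\|^2+c\,\frac{r_n}{b_n}<2\langle g,x_{n+1}-p\rangle.\tag{3.10}$$
It follows that $\|x_{n+1}-p\|\le2\|g\|/\gamma$, and then that $c\,r_n\le4\|g\|^2b_n/\gamma$. If there were infinitely many such indices, a subsequence of them would satisfy $r_n\to0$ and $x_{n+1}\rightharpoonup q$ for some $q$. By Step 2, $q\in\Omega$. Now (3.10) and (3.2) give the contradiction
$$0<\gamma\varepsilon\le2\langle g,q-p\rangle\le0.$$
This proves (3.9).

Since $\sum_nb_n=\infty$ and $s_n\ge0$, we cannot have $s_{n+1}\le s_n-\gamma\varepsilon b_n$ for all $n\ge N$. So $s_{n+1}\le\varepsilon$ for some $n\ge N$, and (3.9) keeps all later terms at most $\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. $\square$

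The other two theorems of [10] are special cases, with the same qualifications where they apply.

**Corollary 3.2.** *In Theorem 3.1, let $E$ be a Hilbert space. The demimetric and demiclosedness hypotheses may then be replaced by the assumption that $T^{(i)}$ and $S^{(i)}$ are strict pseudo-contractions with constants $\mu^{(i)}$ and $\kappa^{(i)}$.*

*Proof.* Let $S$ be an $\eta$-strict pseudo-contraction and put $G=I-S$. The defining inequality $\|Sx-Sy\|^2\le\|x-y\|^2+\eta\|Gx-Gy\|^2$ is equivalent to
$$2\langle x-y,Gx-Gy\rangle\ge(1-\eta)\|Gx-Gy\|^2.$$
Taking $y\in Fix(S)$ gives (1.1). Taking $x=y_n$, where $y_n\rightharpoonup y$ and $Gy_n\to0$, gives $Gy=0$. This is the known demiclosedness property [15]. $\square$

**Corollary 3.3.** *Theorem 3.1 remains true without the split constraint, that is, with $z_n=x_n$ and with all conditions on $A$, $S^{(i)}$, $\alpha_n^{(i)}$ and $\theta^{(i)}$ omitted.*

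*Proof.* We may assume $H\ne\{0\}$. Take $E=H$, $A=S^{(i)}=I$, $\kappa^{(i)}=0$, $\theta^{(i)}=1/2$ and $\alpha_n^{(i)}=1/m$. $\square$

## 4. Numerical examples

The following two scalar examples are computed exactly. In both, $m\ge2$ is arbitrary and
$$H=E=\mathbb R,\quad A=T^{(i)}=I,\quad\mu^{(i)}=0,\quad f\equiv1,\quad\lambda^{(i)}=\tfrac12,\quad L^{(i)}=1.$$
The weights are $\alpha_n^{(i)}=1/m$, $\beta_n^{(0)}=b_n$ and $\beta_n^{(i)}=(1-b_n)/m$, where
$$b_n=\frac1{n+1}\ \text{ for odd } n,\qquad b_n=2^{-n}\ \text{ for even } n.$$
Conditions (i)–(iii) hold.

**Example 4.1** (condition (v) cannot be dropped). Choose any $\kappa^{(i)}<1$ and put
$$S^{(i)}x=x-\frac{2x}{1-\kappa^{(i)}},\qquad\theta^{(i)}=1-\kappa^{(i)},\qquad C^{(i)}=\mathbb R,\qquad F^{(i)}=0.$$
Each $S^{(i)}$ is continuous, has $0$ as its only fixed point, and satisfies (1.1) with equality for $\eta=\kappa^{(i)}$. Thus $\Omega=\{0\}$, and all hypotheses of [10, Theorem 3.1] hold.

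Here $w_n^{(i)}=z_n=-x_n$, so $x_{n+1}=b_n-(1-b_n)x_n$. Start at $x_1=-1$ and put $d_n=1-(-1)^nx_n$. Then
$$d_1=0,\qquad d_{n+1}=(1-b_n)d_n+\big(1+(-1)^n\big)b_n.$$
Hence $0\le d_n\le2\sum_{j\ge1}4^{-j}=2/3$. So $(-1)^nx_n\ge1/3$ for every $n$, and $\{x_n\}$ diverges.

**Example 4.2** (the Lipschitz inequality within $C^{(i)}$ is not enough). Put
$$S^{(i)}=I,\quad\kappa^{(i)}=0,\quad\theta^{(i)}=\tfrac12,\quad C^{(i)}=(-\infty,0],\quad F^{(i)}x=2\max\{x,0\}.$$
The operator $F^{(i)}$ is monotone on $\mathbb R$. It vanishes on $C^{(i)}$, so its restriction to $C^{(i)}$ is $1$-Lipschitz and $\Omega=(-\infty,0]$. Conditions (iv) and (v) hold.

If $x_n=1$, then $z_n=1$, $u_n^{(i)}=0$, $U_n^{(i)}=\mathbb R$ and $v_n^{(i)}=w_n^{(i)}=1$, so $x_{n+1}=1$. Starting at $x_1=1$, the algorithm therefore stays at a point outside $\Omega$.

**Remark 4.3.**

1. Theorem 3.1 and Example 4.1 settle the whole range of $\theta^{(1)},\dots,\theta^{(m)}$ allowed in [10]. Convergence is guaranteed exactly when these step sizes are not all equal to their upper bounds.
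2. The uniform convexity of $E$ assumed in [10] is not needed.
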